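# How Much Can Proxies Accelerate Aggregation Queries with Expensive Predicates?

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts increasingly run `COUNT` and `SUM` queries whose predicates are evaluated by large models or by people, often over several joined tables. Recent systems accelerate these queries with cheap proxy models, and aim for confidence intervals that remain valid when the proxy is wrong. We ask how much a proxy can save under this requirement.

We compare algorithms that have no proxy with the cheapest valid algorithm that has a perfect one, on each database separately. Suppose the latter pays $T$ for relative error $\epsilon$ on $n$ records. For any join with $k\ge2$ unit-cost predicates, we show that $O(\epsilon^{-2}T^{k-1}+T\log n)$ calls suffice without a proxy, and that the exponent $k-1$ is optimal for every $k$. For hierarchical joins with arbitrary predicate costs, we give a polynomial-time algorithm that pays $O(T/\epsilon)$, which is also optimal. For every other join, there are costs under which a proxy saves a factor $n^{\Omega(1)}$. All lower bounds are unconditional.

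## 1 Introduction

Analysts often need counts and sums over records that only a large model or a human can recognize. For example, a researcher studying campaign coverage might count how often a segment about a candidate shares a broadcast with an attack ad:

```sql
SELECT COUNT(*) FROM news JOIN ads USING (broadcast)
WHERE shows_candidate(news.clip) AND is_attack_ad(ads.clip)
```

The join itself is cheap. Nearly all of the cost lies in the *oracles* that evaluate the two predicates.

Kang et al. [1] showed that a proxy model can reduce this cost on a single table. Their algorithm, ABae, stratifies by proxy score and uses a pilot sample to allocate oracle calls. Zhu et al. [2] carry the approach to joins. Both are designed around one requirement: a poor proxy may widen the confidence interval (CI), but should not invalidate it. This raises a question for anyone deciding whether to build a proxy: *under that requirement, how much could the best possible proxy save?*

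For one table, the answer is a factor of order $1/\epsilon$. Checking a prediction takes a number of samples proportional to $1/\epsilon$, whereas estimating from scratch takes $1/\epsilon^2$ [3].

Unfortunately, this says little about joins. One oracle call can affect many join results, and an algorithm with a perfect proxy knows which records matter. Sampling join results does not compete with it. On a cross product of $k$ tables with selectivity $p$ each, that method needs about $p^{-k}$ calls, while checking a prediction needs about $1/p$.

We answer the question for joins. Let $T$ be the least cost of a valid algorithm that is given every label in advance as an untrusted prediction. Our contributions are:

1. **The exact exponent for arbitrary joins.** With $k\ge2$ unit-cost predicates, our algorithm AnyJoin uses no proxy and makes $O(\epsilon^{-2}T^{k-1}+T\log n)$ calls (Theorem 1). For every $k$, $\Omega(T^{k-1})$ calls can be necessary (Theorem 3). Polynomial savings therefore begin at three predicates.
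2. **An optimal algorithm for hierarchical joins.** Our algorithm HierJoin pays $O(T/\epsilon)$, regardless of data size, skew, selectivity and predicate costs (Theorem 2). It also attains error $\epsilon$ within a constant factor of what a perfect proxy needs for error $\epsilon^2$. On these queries, a proxy can at best square the error.
3. **A converse.** For every non-hierarchical join, there are costs under which a proxy saves a factor $\Omega(\epsilon n^{1/20})$ (Theorem 4).

## 2 Overview and Query Semantics

### 2.1 Overview

**Target setting.** A query is a natural join of distinct tables, each with its own predicate. The join attributes are known. Evaluating the predicate on one record of table $j$ costs $c_j\ge0$. An expensive join condition is modeled as a table of candidate pairs. We consider `COUNT`, and `SUM` over a known column of nonnegative integers of size at most $n^{O(1)}$, where $n$ is the total number of records.

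**Hierarchical queries.** A query is *hierarchical* if, for any two attributes, the sets of tables containing them are nested or disjoint. Examples include all two-table joins, joins on a common key, and cross products. The basic non-example is $R_1(x)\bowtie R_2(x,y)\bowtie R_3(y)$.

### 2.2 Query Formalism

We filter the tables of cost zero in advance. Let $k\ge1$ be the number of remaining, *expensive*, tables. Let $V$ be the set of their records, and $c_v$ the cost of record $v$.

A *row* $e$ is a set of $k$ records, one per expensive table, that occur together in the join. Its integer weight $w_e$ is the aggregate of the join results containing it. We discard rows of weight zero. If the records that pass their predicates form the *labeling* $Y\subseteq V$, the query answer is

$$f(Y)=\sum_{e\subseteq Y}w_e .$$

We write $X$ for the true labeling, $F=f(X)$ and $W=f(V)$. We assume $W\ge1$, and note that $\log W=O(\log n)$.

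A *procedure* sees the database, calls oracles adaptively and at random, and returns an interval $I$. It is

- *valid* if, on every labeling $Y$, we have $f(Y)\in I$ with probability at least $0.95$;
- *$\epsilon$-tight on $X$* if, on $X$, we have $I\subseteq[(1-\epsilon)F,(1+\epsilon)F]$ with probability at least $1/2$.

Let $\mathrm{OPT}_\epsilon(X)$ be the infimum of the expected cost on $X$ over valid procedures that are $\epsilon$-tight on $X$. The procedure may be designed with full knowledge of $X$. This benchmark therefore covers every proxy and every valid way of using it, and charges nothing for the proxy.

A *proxy-free algorithm* is a single valid procedure that is $\epsilon$-tight on every labeling. Throughout, $0<\epsilon\le1/4$, and hidden constants depend only on the query unless marked otherwise.

## 3 Algorithm Description and Query Processing

Both algorithms compute an estimate $\hat F$ with $|\hat F-F|\le\epsilon F/3$ with probability at least $0.95$. They return the interval $[\hat F/(1+\epsilon/3),\ \hat F/(1-\epsilon/3)]$, which is then valid and $\epsilon$-tight. For a vector $q$ indexed by records, we write $q(S)=\sum_{v\in S}q_v$.

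### 3.1 Arbitrary Joins

**Overview.** AnyJoin samples records, and then samples rows through the records that pass. A record in many positive rows would inflate the variance. We therefore credit each row to just one of its records, chosen by a race that favors records in few positive rows.

**Formal description.** For a scale $\tau>0$, let $\pi$ minimize $\pi(V)$ subject to

$$\pi_v\ge 1/|V|\ \text{ for all }v,\qquad \pi(S)\ge\min\{1,f(S)/\tau\}\ \text{ for all }S\subseteq V. \tag{1}$$

Computing $\pi$ requires no oracle calls. To *test* a row, we declare it negative for free if it contains a record already known to fail. Otherwise we evaluate all $k$ of its records.

One *round* at scale $\tau$ proceeds as follows, with all random draws independent.

1. For each record $u$, draw $N_u\sim\mathrm{Poisson}(\pi_u)$. Evaluate $u$ if $N_u>0$.
2. For each such $u$ that passes and each row $e\ni u$, create $\mathrm{Poisson}(N_uw_e/(\tau\pi_u))$ *candidates* $(u,e)$. Test $e$ for each candidate.
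3. For each candidate with $e\subseteq X$, hold a race. Every $v\in e$ runs a Poisson process in which each row $e'\ni v$ arrives at rate $w_{e'}/\pi_v$. The process tests its arrivals and stops at the first positive one. Accept the candidate if the process of $u$ stops last.
4. Return $Z=\tau\cdot(\text{number of accepted candidates})$.

AnyJoin tries $\tau=W,W/2,W/4,\dots$ and averages $16(k^2+1)$ rounds at each scale. It stops when this average is at least $\tau$, or when $\tau\le1/2$. It then outputs the average of $C/\epsilon^2$ fresh rounds at the final scale, for a large constant $C$.

### 3.2 Hierarchical Joins

**Overview.** For a hierarchical query, $f$ has a read-once formula [8, 9]. A connected query has an attribute common to all of its tables, and we sum over the values of that attribute. A disconnected query is the product of its components.

We drop zero terms, push constant factors into the leaves, and merge adjacent sums. The result has height at most $2k$. It consists of sums, binary products, and leaves $w\cdot\mathbf 1[v\in X]$ with positive integer $w$. Each record appears at most once.

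HierJoin attaches a *sampler* to each subformula $g$. A sampler has a private random seed and receives requests at nondecreasing *levels* $s\in\{2^i:i\in\mathbb Z\}$. It returns an estimate $Z(s)\ge0$ of $g(X)$, and higher levels give lower variance. Each sampler pays for its own oracle calls.

**Leaves and sums.** A leaf draws $\xi$ uniformly from $[0,1]$ once. At level $s$, let $p=\min\{1,sw\}$. If $\xi\le p$, the leaf returns $w\mathbf 1[v\in X]/p$, evaluating $v$ only the first time. Otherwise it returns zero. A sum forwards $s$ to independent samplers for its terms and adds their answers.

**Scheduling.** When several samplers compete, each computes until it answers or needs an oracle call. Answers are processed one at a time, in a fixed order. When all competitors are waiting, we grant the call of the one whose total spending *after that call* would be smallest. We call this the *balance rule*, following Charikar et al. [7].

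**Pilots.** A *pilot* for $g$ consists of ten independent copies of its sampler and a level $r$. Initially $r$ is the largest level that is at most $1/g(V)$.

Each copy works through the levels above the initial one in order. It is *pending* until it has answered level $2r$. When four copies have answered zero at level $2r$, the pilot doubles $r$. When four have answered a positive value there, the pilot *closes*. An open pilot thus always has at least four pending copies.

**Products.** The sampler for $g=g_1g_2$ keeps a pilot and a separate main sampler for each factor, all independent. On request $s$ it runs two stages.

1. While $r_1r_2<s$ and some pilot is open, advance the pending copies of the open pilots by the balance rule.
2. Set $s_1=s/r_2$ and $s_2=\max\{r_2,\,s/r_1\}$. Advance the main samplers toward $s_1$ and $s_2$ by the balance rule. Return zero as soon as either answers zero at its target. Otherwise return the product of their answers.

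An interrupted sampler finishes its old request before starting a new one.

The answer is always $Z_1(s_1)Z_2(s_2)$, and it does not depend on earlier requests. Since $r_1r_2$ changes by doubling, Stage 1 has three possible outcomes:

- it has never taken a step, and $r_1r_2\ge s$;
- it stops with $r_1r_2=s$;
- both pilots are closed and $r_1r_2<s$.

We call the last outcome *saturated*. In the first two, $s_1s_2=s$, and in the last, $s_1s_2>s$. Both $s_1$ and $s_2$ are nondecreasing in $s$.

**Final estimate.** HierJoin runs a pilot for $f$ until it closes or $r\ge1$. It then outputs the answer of a fresh sampler at the least level $s\ge Cr/\epsilon^2$, for a large constant $C$.

## 4 Theoretical Analysis

We first characterize the cost of a query with a perfect proxy. We then compare each algorithm with that cost.

### 4.1 Notation and Preliminaries

For a function $g$ of the labeling, define

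$$\Delta_g(S)=g(X\cup S)-g(X\setminus S).$$

Given $q\in[0,\infty)^V$, call a set $S$ *light* if $q(S)<1$. We say that $q$ is a *$(t,\sigma)$-certificate* for $g$ if $\sum_vc_vq_v\le t$ and $\Delta_g(S)\le\sigma$ for every light $S$.

### 4.2 Optimal Cost with a Perfect Proxy

The following is the standard link between randomized verification and fractional certificates [4], adapted to intervals.

**Proposition 1.**

*(a) If $f$ has a $(t,\epsilon F)$-certificate, then $\mathrm{OPT}_\epsilon(X)\le3t$.*

*(b) $f$ has a $(t,2\epsilon F)$-certificate with $t=3\,\mathrm{OPT}_\epsilon(X)$. Moreover $t\ge\min_vc_v$, and $t\ge\max_vc_v$ if $F>0$.*

*Proof.* (a) Evaluate each $v$ independently with probability $\min\{1,3q_v\}$. Return $[(1-\epsilon)F,(1+\epsilon)F]$ if all answers agree with $X$, and $[0,\infty)$ otherwise. If $Y$ differs from $X$ on a light set, both intervals contain $f(Y)$. Otherwise the difference is missed with probability at most $\exp(-3)<0.05$.

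(b) Take a valid procedure that is $\epsilon$-tight on $X$. Let $p_v$ be its probability of evaluating $v$ on $X$, and set $q=2.5p$. For light $S$, with probability above $0.1$ the procedure avoids $S$ and returns a subinterval of $[(1-\epsilon)F,(1+\epsilon)F]$. The same executions occur on $X\cup S$ and on $X\setminus S$. By validity, both $f(X\cup S)$ and $f(X\setminus S)$ lie in that range, so $\Delta_f(S)\le2\epsilon F$.

The set $V$ is not light, since $\Delta_f(V)=W>2\epsilon F$. If $F>0$, no whole expensive table is light, since removing it makes the answer zero. These facts give the two lower bounds on the cost of $q$, and show that $\mathrm{OPT}_\epsilon(X)>0$. It remains to choose a procedure of cost at most $1.2\,\mathrm{OPT}_\epsilon(X)$. ∎

### 4.3 Analyzing Arbitrary Joins

**Theorem 1.** *Consider any join with $k\ge2$ expensive tables of unit cost, and let $T=\mathrm{OPT}_{1/4}(X)\le\mathrm{OPT}_\epsilon(X)$. AnyJoin is a proxy-free algorithm, and its expected number of oracle calls on $X$ is*

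$$O\!\left(\epsilon^{-2}\,T^{k-1}+T\log n\right).$$

*Proof.* Let $q$ and $t=3T\ge1$ be given by Proposition 1(b). Then $f(X\cup S)\le2F$ for every light $S$.

**Variance of a round.** Let $d_v$ be the total weight of the positive rows containing $v$, and let $\lambda_v=d_v/\pi_v$. In a race, the process of $v$ stops at an exponential time of rate $\lambda_v$.

Let $\alpha_{u,e}$ be the probability that $u$ stops last in a race for $e$. For $v\in e\setminus\{u\}$, it is at most $\lambda_v/(\lambda_u+\lambda_v)$. Hence

$$\sum_{u\in e}\alpha_{u,e}=1,\qquad \alpha_{u,e}\lambda_u\le\min_{v\in e}\lambda_v .$$

Put $b_u=\sum_{e:\,u\in e\subseteq X}w_e\alpha_{u,e}$, so that $b_u\le d_u$ and $\sum_ub_u=F$. Given the $N_u$, the number of accepted candidates is Poisson with mean $\sum_uN_ub_u/(\tau\pi_u)$. Therefore $\mathbb EZ=F$, and

$$\operatorname{Var}Z=\tau F+\sum_u\frac{b_u^2}{\pi_u}\le\tau F+\sum_ub_u\lambda_u\le\tau F+k\sum_{e\subseteq X}w_e\min_{v\in e}\lambda_v .$$

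By (1), every $S\subseteq X$ satisfies $f(S)\le\max\{\tau,F\}\,\pi(S)$. The last sum is thus

$$\int_0^\infty f(\{v\in X:\lambda_v>\theta\})\,d\theta\le\max\{\tau,F\}\sum_v\pi_v\lambda_v=kF\max\{\tau,F\}.$$

We conclude that $\operatorname{Var}Z\le(k^2+1)F\max\{\tau,F\}$.

**Cost of step 1.** We claim that $\pi(V)=O((1+F/\tau)t)$. The constraints $\pi_v\ge1/|V|$ add at most one to the optimum, so we ignore them. If $F=0$, then $q$ itself is feasible.

Suppose $F>0$. While some light $S$ contains unmarked rows of total weight above $8Fq(S)$, mark those rows. Each chosen set has $q(S)<1/4$, because $f(S)\le2F$.

The $q$-masses of all chosen sets also sum to less than $1/4$. Indeed, if this holds so far, then the union with the next chosen set is light. The total marked weight is then at most $2F$, which restores the bound.

Now start from $8q$, and for each marked row $e$ add $w_e/F$ to one of its records. The resulting vector has mass at most $8t+2$. It gives every light $S$ mass at least $f(S)/F$, and every other set mass at least one. Multiplying it by $\max\{1,F/\tau\}$ proves the claim.

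**Cost of the tests.** Only rows that meet $X$ are tested. Step 2 tests a row $e'$ at most $kw_{e'}/\tau$ times in expectation. A record $v$ enters $kd_v/\tau$ races in expectation, and in each its process tests $e'\ni v$ an expected $w_{e'}/d_v$ times. So $e'$ is tested $O(w_{e'}/\tau)$ times per round in expectation.

Call $v$ *heavy* if $q_v\ge1/(2k)$. A paid test of a row containing a failing heavy record discovers that record for the first time. There are therefore at most $2kt$ such tests in the entire execution.

Partition the records that are not heavy into at most $2kt+1$ parts, each of mass below $1/k$. Any other tested row has at most $k-1$ failing records, none of them heavy. It therefore lies in $X\cup S$, where $S$ is a union of at most $k-1$ parts. Each such $S$ is light, so these rows have total weight at most $2F(2kt+1)^{k-1}$.

Apart from $O(t)$ calls in total, a round thus costs $O(t+t^{k-1}F/\tau)$ in expectation.

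**The scale search.** There are $O(\log n)$ scales. If $F=0$, every round returns zero and the theorem follows.

Suppose $F\ge1$. By Markov's inequality and a geometric sum, the search stops at some $\tau\ge200F$ with probability at most $0.01$. Otherwise, Chebyshev's inequality gives $|\hat F-F|\le\epsilon F/3$ with probability at least $0.99$, for large $C$.

At each scale $\tau\le F/2$, Chebyshev's inequality shows that the search continues with probability at most $1/4$. The sum of $F/\tau$ over the visited scales therefore has expectation $O(1)$. Adding up the costs of the rounds completes the proof. ∎

### 4.4 Analyzing Hierarchical Joins

**Theorem 2.** *For every hierarchical query and all predicate costs, HierJoin is a polynomial-time proxy-free algorithm. Simultaneously for all $0<\alpha\le1/4$, its expected cost on $X$ is*

$$O\!\left(1+\alpha/\epsilon^2\right)\cdot\mathrm{OPT}_\alpha(X).$$

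*In particular, it is both $O(\mathrm{OPT}_\epsilon(X)/\epsilon)$ and $O(\mathrm{OPT}_{\epsilon^2}(X))$.*

The difficulty is that a certificate may spend far less than the cost of one call on a given subformula. We must therefore track how often each sampler touches costly records.

Let $V_{>\theta}=\{v:c_v>\theta\}$. The *profile* of a $(t,\sigma)$-certificate for $g$ is

$$H(\theta)=\begin{cases}\sigma,&0\le\theta<t,\\ \Delta_g(V_{>\theta}),&\theta\ge t.\end{cases}$$

For $\theta\ge t$ the set $V_{>\theta}$ is light, so $H$ is nonincreasing. Let $A(s)$ be the largest total cost that a sampler, with its given seed, incurs on any request sequence with levels at most $s$.

**Proposition 2.** *There is a constant $K$, depending only on the height of $g$, such that with $\gamma=g(X)$:*

*(a) $\mathbb EZ(s)=\gamma$ and $\operatorname{Var}Z(s)\le K\gamma/s$.*

*(b) $Z(s)>0$ implies $Z(2s)>0$, and $\Pr[Z(s)>0]\le Ks\gamma$.*

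*(c) For every $(t,\sigma)$-certificate for $g$ and every $M>0$,*

$$\mathbb E\min\{A(s),M\}\le K\Big(t+s\int_0^MH\Big).$$

*Proof.* We use induction on the height. Below, $K$ denotes the constant for the children.

**Leaves.** Parts (a) and (b) are immediate. If $q_v\ge1$, then $A(s)\le c_v\le t$. Otherwise $\sigma\ge w$, so $H\ge w$ on $[0,c_v)$. The left side of (c) is then at most $sw\min\{c_v,M\}\le s\int_0^MH$.

**Sums.** Let $g=\sum_ig_i$. Part (a) follows from independence, and part (b) from a union bound.

For (c) we may assume $M>t$. Restricting $q$ to the records of $g_i$ gives a $(t_i,\sigma)$-certificate for $g_i$, with $\sum_it_i\le t$. The profiles satisfy

$$\sum_i\int_0^MH_i\le\sigma t+\int_0^M\sum_{i:\,t_i\le\theta}\Delta_{g_i}(V_{>\theta})\,d\theta .$$

For $\theta\ge t$ the integrand equals $H(\theta)$. For $\theta<t$, each term $g_i$ with $t_i\le\theta$ meets $V_{>\theta}$ in a light set. Merge these disjoint sets for as long as some two have a light union. At most $1+2q(V_{>\theta})$ sets remain, and each contributes at most $\sigma$.

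Since $\int_0^\infty q(V_{>\theta})\,d\theta\le t$, the display is at most $4\sigma t+\int_t^MH\le4\int_0^MH$. Summing (c) over the terms proves (c) for $g$.

**Products: accuracy.** Let $g=g_1g_2$ and $\gamma_j=g_j(X)$. A pilot reaches a level $u$ above its initial one only if four copies answer zero at $u$. By (a) and Chebyshev's inequality, each does so with probability at most $K/(u\gamma_j)$. By (b), a pilot closes with $r_j\le u$ only if four copies are positive at level $2u$. It never closes if $\gamma_j=0$.

Since $r_j\gamma_j\le1$ initially, for all $x>0$ we have

$$\Pr[r_j\gamma_j\ge x]=O(x^{-4}),\qquad \Pr[\text{closed and }r_j\gamma_j\le x]=O(x^4). \tag{2}$$

Hence $\mathbb E[r_j\gamma_j]$ and $\mathbb E[\mathbf 1_{\text{closed}}/(r_j\gamma_j)]$ are $O(1)$.

Given the pilots, $Z(s)$ is a product of independent unbiased estimates. Its mean is $\gamma$, and its variance is at most

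$$K\gamma\Big(\frac{\gamma_2}{s_1}+\frac{\gamma_1}{s_2}+\frac K{s_1s_2}\Big)\le\frac{K\gamma}{s}\,(r_2\gamma_2+r_1\gamma_1+K).$$

Averaging over the pilots proves (a).

The implication in (b) holds because $s_1$ and $s_2$ are nondecreasing. Without saturation, $Z(s)>0$ has conditional probability at most $K^2s\gamma$. Saturation requires a closed pilot with $r_j\gamma_j<\sqrt{s\gamma}$. By (2), this has probability $O(\min\{1,(s\gamma)^2\})=O(s\gamma)$. This proves (b).

**Products: certificates for the factors.** Let $\sigma_j=\max\{\Delta_{g_j}(S):q(S)<1/2\}$. Then $2q$ is a $(2t,\sigma_j)$-certificate for $g_j$. Call its profile $H_j$.

For sets $S_j$ of records of $g_j$,

$$\Delta_g(S_1\cup S_2)\ge\Delta_{g_1}(S_1)\,g_2(X\cup S_2)\ge\Delta_{g_1}(S_1)\max\{\gamma_2,\Delta_{g_2}(S_2)\},$$

and symmetrically. Let $H'$ be the profile of $q$ viewed as a $(2t,\sigma)$-certificate for $g$. It follows that

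$$\sigma_1\sigma_2\le\sigma,\qquad H_1H_2\le H',\qquad \gamma_2H_1\le H',\qquad \gamma_1H_2\le H'. \tag{3}$$

Set $L=t+s\int_0^MH'$. This is positive, since $t=0$ forces $H'=g(V)$ near zero. Because $H'(\theta)\le H(\theta/2)$, it suffices to show that the cost of each stage, capped at $M$, has expectation $O(L)$. We may assume $M\ge2t$, so that $s\sigma t\le L$.

**Products: cost of Stage 2.** Condition on the pilots. Write $A_j=A_j(s_j)$ and $Z_j=Z_j(s_j)$.

If $Z_1=0$, then sampler 1 also answers zero at all earlier targets. Sampler 2 is therefore granted calls only while sampler 1 is waiting, and the balance rule keeps its spending at most $A_1$. By symmetry, Stage 2 costs at most

$$2\big(\min\{A_1,A_2\}+\mathbf 1_{Z_2>0}\,A_1+\mathbf 1_{Z_1>0}\,A_2\big).$$

Suppose first that $s_1s_2=s$. By independence, (b), (c) and (3),

$$\mathbb E\big[\mathbf 1_{Z_2>0}\min\{A_1,M\}\big]\le\min\{1,Ks_2\gamma_2\}\cdot K\Big(2t+s_1\int_0^MH_1\Big)=O(L).$$

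The third term is bounded in the same way.

For the first term, assume without loss of generality that $s_1\sigma_1\le s_2\sigma_2$. Then $s_1\sigma_1\le\sqrt{s\sigma}\le1+s\sigma$. Let $M_y$ be the length of the interval $\{\theta\in[0,M]:H_1(\theta)>y\}$. Apply (c) to sampler 1 with the independent cap $\min\{A_2,M\}$, and then to sampler 2 with each cap $M_y$:

$$\begin{aligned}
\mathbb E\min\{A_1,A_2,M\}&\le2Kt+Ks_1\,\mathbb E\int_0^{\min\{A_2,M\}}H_1\\
&=2Kt+Ks_1\int_0^{\sigma_1}\mathbb E\min\{A_2,M_y\}\,dy\\
&\le2Kt+K^2\Big(2ts_1\sigma_1+s\int_0^MH_1H_2\Big)=O(L).
\end{aligned}$$

Under saturation we bound the cost by $A_1+A_2$. By (c) and (3),

$$\mathbb E\min\{A_1,M\}\le K\big(2t+L/(r_2\gamma_2)\big),$$

and symmetrically for $A_2$. Both pilots are closed, so (2) bounds the total contribution of this case by $O(L)$.

**Products: cost of Stage 1.** Fix $\theta$ with $L<\theta\le M$. Let $\eta=\sqrt{L/\theta}$ and $B_j=\int_0^\theta H_j$. Both profiles are nonincreasing, so Chebyshev's integral inequality and (3) give

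$$B_1B_2\le\theta L/s,\qquad \gamma_2B_1\le L/s,\qquad \gamma_1B_2\le L/s .$$

If some $B_j$ is zero, increase it slightly while preserving these inequalities. Let $u_j$ be the least level that is at least $2\eta\theta/B_j$. Then

$$u_1u_2\ge s,\qquad u_1\ge2s\gamma_2/\eta,\qquad u_2\ge2s\gamma_1/\eta .$$

Call a copy in pilot $j$ *bad* if $A(u_j)>\theta$, or if it is positive at some level that is at most $\eta/\gamma_j$. By (b), and by (c) with cap $\theta$, a copy is bad with probability at most

$$K\eta+K(2t+u_jB_j)/\theta\le7K\eta .$$

So with probability $1-O(\eta^4)$, each pilot has at most three bad copies. Assume this event.

Whenever Stage 1 is running, some open pilot has $r_j<u_j$. If both are open, this follows from $r_1r_2<s\le u_1u_2$. If, say, pilot 2 is closed, then a good copy was positive at level $2r_2$. Hence $2r_2>\eta/\gamma_2$, and $r_1<s/r_2<u_1$.

That open pilot has a good pending copy, which is working on a level that is at most $u_j$. Its next call would leave its spending at most $\theta$. The balance rule therefore never takes any of the twenty copies above $\theta$.

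We conclude that Stage 1 costs more than $20\theta$ with probability $O((L/\theta)^2)$. Integrating over $\theta$ bounds its capped expected cost by $O(L)$. ∎

*Proof of Theorem 2.* If $F=0$, the estimate is zero. If $F\ge1$, then (2) and the stopping rule show that $\mathbb E[rF]$ and $\mathbb E[1/(rF)]$ are $O(1)$. By Proposition 2(a), $\hat F$ is unbiased with variance $O(\epsilon^2F^2/C)$. Chebyshev's inequality gives the required accuracy.

For the cost, take the $(t,2\alpha F)$-certificate of Proposition 1(b), with $t=3\,\mathrm{OPT}_\alpha(X)$. Its profile vanishes on $[t,\infty)$, because either $F=0$ or no record costs more than $t$. Letting $M\to\infty$ in (c) gives

$$\mathbb EA(s)\le Kt\,(1+2\alpha sF).$$

The final sampler thus costs $O(t(1+\alpha/\epsilon^2))$ in expectation.

For copy $i$ of the top pilot, let $r^{(i)}$ be the largest level, up to one, that is either the initial level or a level at which three *other* copies answer zero. Copy $i$ never goes beyond level $2r^{(i)}$. This level is independent of copy $i$, and $\mathbb E[r^{(i)}F]=O(1)$ by the argument for (2) with exponent three. So the top pilot costs $O(t)$ in expectation.

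Finally, there are $O(11^kn)$ samplers in total. All requested levels lie between $(2W/\epsilon)^{-O(1)}$ and $(2W/\epsilon)^{O(1)}$. The running time is therefore polynomial. ∎

## 5 Lower Bounds

We show that the factor $1/\epsilon$, the exponent $k-1$, and the restriction to hierarchical queries are all necessary.

### 5.1 Setup

Each lower bound uses two distributions $P_0$ and $P_1$ on labelings. We call them *$B$-close* if

$$P_1(\mathcal E)\ge\tfrac12\big(P_0(\mathcal E)-0.05\big)$$

for every procedure that never spends more than $B$ and every event $\mathcal E$ determined by its transcript. It suffices that the likelihood ratio $P_1/P_0$ of the transcript be at least $1/2$ with $P_0$-probability at least $0.95$.

**Proposition 3.** *Let $P_0$ and $P_1$ be $B$-close. Suppose that $P_1(f\ge z)\ge0.99$, and that $(1+\epsilon)f<z$ on a set $\mathcal G$ of labelings with $P_0(\mathcal G)\ge3/4$. Then every proxy-free algorithm has expected cost at least $B/10$ on some $X\in\mathcal G$.*

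*Proof.* Suppose not. Let $\mathcal E$ be the event that the algorithm spends at most $B$ and returns an interval lying below $z$. Tightness and Markov's inequality give $P_0(\mathcal E)\ge\frac34(0.5-0.1)=0.3$. Hence $P_1(\mathcal E)\ge0.125$. But validity gives $P_1(\mathcal E)\le0.06$. ∎

**A single table.** Let each record pass independently, with probability $1/2$ under $P_0$ and $1/2+\epsilon$ under $P_1$. By Pinsker's inequality these distributions are $\Omega(\epsilon^{-2})$-close. For large $n$, Proposition 3 applies with $z=(1/2+0.9\epsilon)n$ and $\mathcal G=\{|f/n-1/2|\le\epsilon/10\}$.

On $\mathcal G$, the certificate $q_v=1/(\epsilon F)$ gives $\mathrm{OPT}_\epsilon=O(1/\epsilon)$. This known example [3] shows that the factor $1/\epsilon$ in Theorem 2 is optimal.

### 5.2 The Exponent for Arbitrary Joins

**Theorem 3.** *For every $k\ge2$, there is an acyclic `COUNT` query with $k$ expensive tables of unit cost and the following property. For every fixed $\epsilon$ and arbitrarily large $T$, there is a database of size $T^{O(k)}$ on which every proxy-free algorithm makes $\Omega(T^{k-1})$ expected calls on some $X$ with $\mathrm{OPT}_\epsilon(X)=O_\epsilon(T)$.*

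*Proof.* The query joins expensive tables $R_i(x_i)$ and free tables $L_i(x_i,y)$, for $i=1,\dots,k$. Every $R_i$ holds the indices $1,\dots,N$. Every $L_i$ holds the same bipartite graph between indices and keys $y$.

Let $a_y(S)$ be the number of neighbors of key $y$ in an index set $S$. If the same index set $U$ passes in all $k$ tables, the answer is $\sum_ya_y(U)^k=\|a(U)\|_k^k$.

**The graph.** Let $\eta>0$ be a small rational constant, chosen below. Set

$$\ell=\frac{T^{k-1}}{4\cdot8^k},\qquad m=T^{3k},\qquad N=mT^2,\qquad \mu=\eta T,\qquad h=\mu m,$$

with $T$ large and such that all of these are integers. There are $\ell$ groups of $m$ keys. Each index independently picks one uniform key from each group. With probability $1-o(1)$, three properties hold.

*(i) Every key has degree between $T^2/2$ and $2T^2$.* This follows from Chernoff bounds.

*(ii) Any $b\le\ell$ indices have at least $b\ell-3b$ distinct neighbors.* Each of their $b\ell$ picks repeats an earlier one with conditional probability at most $\ell/m$. So $3b$ repeats occur with probability at most $\binom{b\ell}{3b}(\ell/m)^{3b}\le(\ell^2/m)^{3b}$. A union bound applies because $N\ell^6/m^3\le T^{-4}$.

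*(iii) For $\rho\in\{3,\sqrt T\}$, every set $S$ of $h$ indices satisfies*

$$\sum_y(a_y(S)-2\rho\mu)_+\le\frac{2h\ln N}{\ln\rho}.$$

To see this, fix $S$ and a key set $J$. The variable $D=\sum_{y\in J}a_y(S)$ is a sum of independent indicators with mean $\mu|J|$, so $\mathbb E\rho^D\le\exp(\rho\mu|J|)$. By Markov's inequality,

$$\Pr\Big[D>2\rho\mu|J|+\frac{2h\ln N}{\ln\rho}\Big]\le\exp(-\mu|J|)\,N^{-2h}.$$

The sum over all $J$ and $S$ is at most $(1+\exp(-\mu))^{\ell m}N^{-h}=o(1)$.

Fix a graph with these properties. For $0\le a\le2T^2$,

$$a^k\le(12\mu)^k+2(4\sqrt T\mu)^{k-1}(a-6\mu)_++2(2T^2)^{k-1}(a-2\sqrt T\mu)_+ .$$

Summing over keys and using (iii), we obtain a constant $C_k$, independent of $\eta$, such that

$$\|a(S)\|_k^k\le C_k\,\eta\,\ell mT^k\qquad\text{whenever }|S|\le h. \tag{4}$$

**Cost with a proxy.** Under $P_0$, each index enters $U$ independently with probability $1/T$. Let $\mathcal G$ be the event that every $a_y(U)$ lies in $[T/4,4T]$. It has probability $1-o(1)$, and on it

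$$\ell m(T/4)^k\le F\le\ell m(4T)^k .$$

Put $q_v=1/h$ on every expensive record. A light set involves fewer than $h$ indices. By (4) and the triangle inequality for $\|\cdot\|_k$, it satisfies

$$\Delta_f\le\big((1+\zeta)^k-(1-\zeta)^k\big)F,\qquad \zeta=4(C_k\eta)^{1/k}.$$

Choose $\eta$ so that $\zeta<1$ and this bound is at most $\epsilon F$. Proposition 1(a) then gives $\mathrm{OPT}_\epsilon\le3kN/h=3kT/\eta$.

**Cost without a proxy.** Under $P_1$, each key is *planted* independently with probability $\beta$, where $(1-\beta)^\ell=1-1/T$. The set $U$ consists of all neighbors of planted keys. Note that $1/T\le\ell\beta\le1$.

With probability $1-o(1)$, at least $m/(2T)$ keys are planted. In that case

$$f\ge\frac m{2T}\Big(\frac{T^2}2\Big)^k=2\ell m(4T)^k=:z .$$

Consider a transcript that reveals the labels of $b\le\ell/18$ indices. Call a key *shared* if it neighbors two or more of them. Let $j_u$ be the number of shared keys of a revealed index $u$. By (ii), there are at most $3b$ shared keys, and $\sum_uj_u\le6b$.

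No shared key is planted with probability at least $1-3b/\ell$. Given this event, the revealed labels are independent. Index $u$ fails with probability at least $1-1/T$. By concavity, it passes with probability

$$1-(1-1/T)^{1-j_u/\ell}\ge(1-j_u/\ell)/T .$$

The likelihood ratio is therefore at least $(1-3b/\ell)\prod_u(1-j_u/\ell)\ge1-9b/\ell\ge1/2$. So $P_0$ and $P_1$ are $(\ell/18)$-close, and Proposition 3 gives the bound $\ell/180=\Omega(T^{k-1})$. ∎

### 5.3 Non-Hierarchical Joins

**Theorem 4.** *Fix $\epsilon$ and a non-hierarchical query. For arbitrarily large $n$, there are a database and predicate costs such that every proxy-free algorithm for `COUNT` has expected cost $\Omega(\epsilon n^{1/20})\cdot\mathrm{OPT}_\epsilon(X)$ on some $X$.*

*Proof.* The query has attributes $x,y$ and three tables that contain, respectively, $x$ but not $y$, both, and $y$ but not $x$. Fix all other attributes to a constant. Make all other tables free, and let them contain every combination of values. The query becomes $R_1(x)\bowtie R_2(x,y)\bowtie R_3(y)$.

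Let $\kappa$ be a large even integer, $N=\kappa^5$ and $p=\kappa^{-4}$. Set $c_2=1$ and $c_1=c_3=\kappa^{4.5}$. The *main block* has $N$ vertices in $R_1$, $N$ vertices in $R_3$, and all $N^2$ pairs in $R_2$.

A disjoint *base block* has one record in $R_1$ and $N/4$ rows through it, which are otherwise disjoint. All its records pass under both distributions below. The database has size $n=\Theta(\kappa^{10})$.

**Cost with a proxy.** Under $P_0$, all main vertices fail, and each main pair passes independently with probability $p$. Thus $F=N/4$.

Let $\eta=\epsilon/16$ and $a=\eta N/\sqrt\kappa$. A rectangle with at most $a$ vertices per side contains at most $\eta^2N$ passing pairs in expectation. By a Chernoff bound, it contains more than $\eta N$ with probability at most $2^{-\eta N}$. There are $\exp(o(N))$ such rectangles. So with probability $1-o(1)$ none contains more than $\eta N$ passing pairs. Call this event $\mathcal G$.

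Put $q=1/a$ on main vertices and $q=1/(\eta N)$ on main pairs. In the base block, put $q=1$ on the $R_1$ record and $q=2/(\epsilon F)$ on the others. On $\mathcal G$, every light set has $\Delta_f\le2\eta N+\epsilon F/2=\epsilon F$. Hence $\mathrm{OPT}_\epsilon=O(\kappa^5/\epsilon)$.

**Cost without a proxy.** Under $P_1$, each main vertex independently receives one of $\kappa$ uniform colors, and passes if it has color 1. Given the colors, each pair of equal colors passes independently with probability $\kappa p$, and all other main pairs fail. By Chernoff bounds, $f\ge z:=N/2$ with probability $1-o(1)$.

Let $B=\kappa^{5.5}/1000$ and $w=\kappa^{1.5}/10$. A procedure with budget $B$ evaluates at most $B$ pairs and $\kappa/1000$ vertices. We may assume that it repeats no call, and we ignore the base block.

Under $P_0$, it finds more than $w$ passing pairs with probability at most $Bp/w=0.01$. Until then, at most $w^2$ of its calls can close a cycle among the passing pairs found, and $w^2p=o(1)$. So with probability at least $0.95$, the passing pairs found form a forest with at most $w$ edges.

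Fix such a transcript. Call a vertex *special* if it was evaluated or lies on a forest edge. There are at most $3w$ special vertices.

Let $\mathcal C$ be the event that every tree has a single color and no evaluated vertex has color 1. If the forest has $j$ edges, then $\Pr[\mathcal C]\ge0.999\,\kappa^{-j}$. The likelihood ratio equals

$$\kappa^j\Pr[\mathcal C]\cdot\mathbb E\Big[\prod_{\text{pairs seen to fail}}\frac{1-\kappa p\,\mathbf 1[\text{equal colors}]}{1-p}\ \Big|\ \mathcal C\Big].$$

Given $\mathcal C$, a pair with a non-special endpoint has equal colors with probability exactly $1/\kappa$. The expected logarithm of its factor is

$$\kappa^{-1}\ln(1-\kappa p)-\ln(1-p)\ge-\kappa p^2 .$$

At most $9w^2$ pairs remain, and for each the logarithm is at least $-2\kappa p$. By Jensen's inequality, the likelihood ratio is at least

$$0.999\exp(-B\kappa p^2-18w^2\kappa p)=0.999\exp(-0.18-o(1))>1/2 .$$

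Proposition 3 gives cost $\Omega(\kappa^{5.5})$. The ratio to $\mathrm{OPT}_\epsilon$ is $\Omega(\epsilon\sqrt\kappa)=\Omega(\epsilon n^{1/20})$. ∎

### 5.4 Discussion

Theorems 2 and 4 give a dichotomy. At fixed accuracy, the speedup from proxies is bounded over all databases and costs if and only if the query is hierarchical. Theorem 4 uses a cost ratio that grows with $n$. With equal costs, Theorems 1 and 3 determine the worst exponent for each $k$, but we do not determine it for each individual query.

Our notion of validity is a finite-sample one. The bootstrap intervals of [1, 2] are justified asymptotically. Such an interval can beat $\mathrm{OPT}_\epsilon$ only by missing its nominal coverage on some labeling.

Program (1) has exponentially many constraints, so Theorem 1 bounds oracle calls and not running time. Our constants grow quickly with $k$, and we have not run experiments. An `AVG` can be estimated as a `SUM` divided by a `COUNT`, but we make no optimality claim for it.

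## 6 Related Work

**Proxies.** Kang et al. [1] and Zhu et al. [2] prove convergence to the best allocation within their respective sampling designs. We take the validity requirement and the pilot-then-sample structure from [1]. Our benchmark instead ranges over all valid procedures and all proxies.

**Instance optimality.** Fagin et al. [5] introduced instance optimality for query processing. Our benchmark is an interval version of Aaronson's randomized certificate complexity [4], which Grossman et al. [6] use to study Boolean functions. Dagum et al. [10] and Narayanan et al. [3] give instance-optimal mean estimators from independent samples. The latter also observe the single-table gap between $1/\epsilon$ and $1/\epsilon^2$, which is the closest earlier result that we know.

**Priced information.** Charikar et al. [7] compare the cost of evaluating an AND/OR tree with the cost of its cheapest proof. We borrow their idea of balancing spending. Their guarantees concern exact Boolean evaluation, whereas our certificates are randomized and certify an approximate count.

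**Join sampling.** Methods for approximating joins [11, 12, 13] bound variance or running time through sampling rates, degrees, or worst-case output size. They do not compare against algorithms that hold a prediction of the labels. Hierarchical queries and their read-once formulas come from work on probabilistic databases [8, 9].

**Sublinear algorithms.** The variance bound in Theorem 1 is a weighted hypergraph form of the Chiba–Nishizeki inequality [14]. Eden et al. [15] use related arboricity arguments to estimate degree moments, and the race is a form of multiple importance sampling [16]. The forest argument in Theorem 4 follows the style of Goldreich and Ron's lower bound for testing expansion [17].

## 7 Conclusion

We have determined how much an untrusted proxy can save on counts and sums over joins. With $k\ge2$ equally expensive predicates, it can reduce the number of oracle calls from order $T^{k-1}$ to $T$, and no larger exponent is possible. With arbitrary costs, the saving is at most order $1/\epsilon$ for hierarchical queries, and can be polynomial in the database size for all others.
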